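# Greedy Critical Alert Mining Beats 1 − 1/e by a Constant Exactly When a Minor Is Excluded

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critical alert mining asks for $k$ alerts whose repair removes the largest expected weight of alerts from a directed acyclic graph. Zong et al. proved that greedy selection has approximation ratio $1-\frac1e$, and gave the same ratio for trees.

This paper determines the graph structures on which that guarantee can be improved. Fix an undirected graph, and take the worst case over its acyclic orientations, edge probabilities, nonnegative weights and budgets. If its largest clique minor has $h\ge2$ vertices, then the greedy ratio exceeds $1-\frac1e$ by $\Omega(1/(h^2\log h))$, and by at most $2/h$. Hence greedy selection beats $1-\frac1e$ by a constant on a class of graphs if and only if the class excludes a minor. Planar graphs are one such class. Over all graphs of treewidth at most $\omega$, the worst-case ratio is $1-\frac1e+\Theta(1/\omega)$. The boundary depends on the alert mining objective: for weighted influence maximization under independent cascades or linear thresholds, we construct planar instances whose ratios tend to $1-\frac1e$, and show that the boundary is bounded treewidth instead.

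## 1. INTRODUCTION

A monitoring system raises far more alerts than an operator can inspect. Zong et al. [20] record the likely causes of each alert in an *alert graph*, and score a set of alerts by a recursively defined gain. Their algorithms Naive and BnP repeatedly select the alert that adds the most gain. Since the gain is monotone and submodular, both have ratio $1-\frac1e$ [15].

On unrestricted alert graphs, no polynomial time algorithm does better by a constant unless P = NP, because the problem contains maximum coverage [8, 20]. Alert graphs may, however, have more structure. We consider three cases.

**Trees.** Zong et al. give a faster algorithm for trees, with the same guarantee.

**Short-range dependencies.** If there are few performance metrics and all lags are short, the alert graph has small treewidth, however long the system is observed.

**Planar dependencies.** If the dependencies can be drawn without crossings, the alert graph has no $K_5$ minor, but its treewidth can be arbitrarily large.

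Which restrictions improve the greedy ratio by an amount independent of the budget and of the number of alerts? We give a complete answer for restrictions on the underlying undirected graph.

(1) If the largest clique minor has $h$ vertices, the worst-case greedy ratio is at least $1-\frac1e+\Omega(1/(h^2\log h))$ (Section 4). A form of the classical tight example shows that it is at most $1-\frac1e+2/h$ (Section 2). Excluding a minor is therefore necessary and sufficient. The main step is an inequality for the gain of [20]: if causal chains from two alerts often cross, then the gains of the two alerts overlap.

(2) For treewidth at most $\omega$, the worst-case ratio is $1-\frac1e+\Theta(1/\omega)$. For alert graphs generated by $M\ge2$ metrics with lags at most $L$, it is $1-\frac1e+\Theta(1/(ML))$ (Section 5).

(3) Result (1) is false for the two standard diffusion models. Under independent cascades and under linear thresholds, planar acyclic graphs of maximum degree three, with vertex weights, force the ratio down to $1-\frac1e$. For these models a constant improvement holds exactly on the classes of bounded treewidth (Section 6).

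The guarantees in (1) and (2) apply to Naive and BnP without any change to those algorithms. The results are structural: the absolute constants in our proofs are very small, and we have not tried to optimize them.

## 2. PROBLEM DEFINITION

We first recall the model of [20], and then define the quantity that we study.

**Alert graph.** An alert graph is a directed acyclic graph $G=(V,E,f_e)$ with weights $w_u\ge0$ and edge probabilities $f_e(u,v)\in[0,1]$. If $(u,v)\in E$, then $u$ is a *parent* of $v$. In [20], edges are generated by dependency rules between metrics. Every such graph arises in this way when each alert has its own metric. We return to the rules in Section 5.2.

**Gain.** For $S\subseteq V$, let $P_f(S,v)=1$ if $v\in S$, and otherwise let

$$P_f(S,v)=1-\prod_{(u,v)\in E}\bigl(1-P_f(S,u)f_e(u,v)\bigr).$$

The problem is to maximize $\mathsf{Gain}(S)=\sum_v w_vP_f(S,v)$ over sets of $k\le|V|$ alerts.

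**Greedy runs.** A greedy run starts from $S_0=\emptyset$. At step $t$ it adds an alert $s_t\notin S_{t-1}$ of largest marginal gain, giving $S_t$. Ties are broken arbitrarily. We write $g_t$ for the gain added at step $t$; by submodularity, $g_1\ge\dots\ge g_k$. The *ratio* of the run is $\mathsf{Gain}(S_k)$ divided by the optimum, which we assume is positive.

**Minors.** A graph $H$ has a $K_h$ minor if it contains $h$ disjoint connected vertex sets, called *branch sets*, with an edge between every two of them. The largest such $h$ is denoted by $h(H)$. A class of graphs *excludes a minor* if $h(H)$ is bounded on it.

DEFINITION 1. *Let $H$ be an undirected graph with at least one edge. Consider all greedy runs, for all budgets, on all alert graphs whose underlying graph is a subgraph of $H$. The* surplus $\sigma(H)$ *is the infimum of their ratios, minus $1-\frac1e$. The surplus of a class is the infimum of the surpluses of its members.*

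A large clique minor forces a small surplus. The construction adapts the classical tight example for greedy selection [15].

THEOREM 1. $\sigma(K_{k,k})\le\frac1{ek}$ *for every $k\ge1$, and $\sigma(H)\le2/h(H)$ for every $H$.*

PROOF. Take sources $s_1,\dots,s_k$ of weight 0 and sinks $x_1,\dots,x_k$ of weight 1. Join every source to every sink with probability $1/k$. After $t$ sources are selected, each remaining source and each sink has marginal gain $(1-1/k)^t$. Some greedy run therefore selects all the sources. The sinks have gain $k$, so the ratio is

$$1-(1-1/k)^k\le1-\tfrac1e+\tfrac1{ek}.$$

For general $H$, let $k=\lfloor h(H)/2\rfloor$ and take $2k$ branch sets. In $k$ of them, orient a spanning tree away from a root $s_j$. In the others, orient a spanning tree toward a root $x_i$. Tree edges have probability 1. Keep one edge from each source tree to each sink tree, with probability $1/k$. The roots $x_i$ have weight 1, and all other vertices have weight 0.

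No vertex has larger marginal gain than the root of its tree, so the same run is greedy. Finally, $\frac1{ek}\le2/h(H)$. □

Giving each source a small positive weight forces every greedy run to select the sources, so these bounds do not depend on how ties are broken.

## 3. ANALYSIS FRAMEWORK

Our guarantees rest on two facts. First, the gain measures the coverage of connected sets. Second, in a run whose ratio is close to $1-\frac1e$, the greedy and optimal solutions overlap heavily, and this overlap is spread over many pairs of alerts.

**Connected coverage.** Take a finite family of objects $T$, each with a mass $m(T)\ge0$ and a vertex set $V(T)$ that is connected in $H$. We call

$$F(S)=\sum_{T:\,V(T)\cap S\ne\emptyset}m(T)$$

a *connected coverage function* on $H$. We say that $T$ *contains* $v$ if $v\in V(T)$, and that $T$ *avoids* $Z$ if $V(T)\cap Z=\emptyset$.

**Explanations.** A *trace* from an alert $x$ is a sequence $(v_0,\dots,v_j)$ in which $v_0=x$ and each $v_i$ is a parent of $v_{i-1}$. Give every trace with $j\ge1$ its own independent coin, which shows heads with probability $f_e(v_j,v_{j-1})$. Different traces use different coins even when they end with the same edge.

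The random *explanation* of $x$ is the set $T$ of traces from $x$ all of whose prefixes with at least one edge show heads. Let $V(T)$ be the set of last vertices of these traces. Give each possible outcome $T$ the mass $m(T)=w_x\Pr[T]$.

PROPOSITION 1. $\mathsf{Gain}$ *is the connected coverage function defined by the explanations of all alerts.*

PROOF. Each $V(T)$ is connected, since $T$ is closed under prefixes. If $x\in S$, every explanation of $x$ meets $S$. Otherwise it meets $S$ exactly when, for some parent $u$, the coin of $(x,u)$ shows heads and the traces continuing it meet $S$. These events are independent for different $u$, and the continuation is distributed as an explanation of $u$. By induction in topological order, the explanation of $x$ meets $S$ with probability $P_f(S,x)$. □

**Nearly tight runs.** The next statement extracts what we need from a run with a poor ratio.

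PROPOSITION 2. *Suppose that a greedy run with budget $k$ on a connected coverage function has ratio at most $1-\frac1e+\varepsilon$, where $0<\varepsilon\le10^{-4}$. After all masses are scaled by a common factor, there are a vertex set $Z$, a set $W$ of at most $2k$ vertices called* terminals, *and masses $0\le\nu(T)\le m(T)$, with the following properties.*

*(a) For every vertex $v$, the objects that contain $v$ and avoid $Z$ have $m$-mass at most 3.*

*(b) Each $T$ with $\nu(T)>0$ avoids $Z$ and contains at most 150 terminals. Two distinct terminals in it are designated as its ordered pair of* ends.

*(c) The total $\nu$-mass is at least $k/5$.*

*(d) The objects with any given ordered pair of ends have $\nu$-mass at most $540\varepsilon$.*

PROOF. If $g_k=0$, the run is optimal. So $g_k>0$, and we scale to $g_k=1$. Let $O$ be an optimal set of size $k$. Assign each object that meets $O$ to one *owner* in $O\cap V(T)$.

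For $o\in O$, let $b_t(o)$ be the maximum of 1 and the mass of the objects that are owned by $o$ and avoid $S_t$. The greedy choice gives $b_{t-1}(o)\le g_t$. In particular, $b_k(o)=1$. Put

$$x_{t,o}=b_{t-1}(o)-b_t(o),\qquad u_t=g_t-\sum_ox_{t,o}.$$

The number $x_{t,o}$ is nonnegative, and is at most the mass owned by $o$ and first covered at step $t$. Hence $u_t\ge0$. Write

$$A=\sum_tg_t,\quad B=\sum_ob_0(o),\quad U=\sum_tu_t,\quad Q=\sum_{t,o}\Bigl(\frac{x_{t,o}}{g_t}\Bigr)^2.$$

Then $A=F(S_k)$, $B\ge F(O)$ and $B=k+A-U$. The assumption on the ratio gives

$$k-U=B-A\ge(\tfrac1e-\varepsilon)B.\tag{1}$$

Since $-\ln(1-y)\ge y+y^2/2$ on $[0,1)$ and $b_{t-1}(o)\le g_t$,

$$\ln\frac{b_{t-1}(o)}{b_t(o)}\ge\frac{x_{t,o}}{g_t}+\frac12\Bigl(\frac{x_{t,o}}{g_t}\Bigr)^2.$$

Sum over $t$ and $o$, and put $\beta=B/k\ge1$. Concavity of the logarithm, the bound $g_t\ge1$ and (1) yield

$$k\ln\beta\ge\sum_o\ln b_0(o)\ge k-U+\frac Q2\ge(\tfrac1e-\varepsilon)\beta k+\frac Q2.\tag{2}$$

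By (1), $\beta\le2.72$, and so $A\le(1-\frac1e+\varepsilon)B\le2k$. Since $\ln\beta\le\beta/e$, inequality (2) gives $Q\le6\varepsilon k$. It also gives $\beta/e-\ln\beta\le3\cdot10^{-4}$. The left side is decreasing on $[1,e]$ and exceeds $0.003$ at $2.5$. Thus $\beta\ge2.5$, and (1) gives $U\le0.1k$.

Let $j=\lfloor k/2\rfloor$, $Z=S_j$ and $W=S_k\cup O$. From $(j+1)(g_{j+1}-1)\le A-k\le k$ we obtain $g_{j+1}\le3$. This proves (a).

Over the pairs $(t,o)$ with $t>j$, we have

$$\sum x_{t,o}\ge k/2-U\ge0.4k,\qquad\sum x_{t,o}^2\le9Q\le54\varepsilon k.$$

Discard the pairs with $x_{t,o}>540\varepsilon$, whose values sum to at most $0.1k$. Then discard those with $s_t=o$, whose values sum to at most $540\varepsilon k\le0.054k$.

For each remaining pair, distribute $\nu$-mass $x_{t,o}$ over the objects owned by $o$ and first covered at step $t$, without exceeding $m$. Give these objects the ends $(s_t,o)$. They avoid $Z$, and no object is used by two pairs.

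Finally, set $\nu$ to zero on objects with more than 150 terminals. By (a), this loses at most $3|W|/150\le0.04k$. At least $0.206k$ remains, which proves (b)–(d). □

## 4. EXCLUDED MINORS

We now prove the converse of Theorem 1.

THEOREM 2. *There is an absolute constant $c>0$ such that every graph $H$ with $h=h(H)\ge2$ satisfies*

$$\frac{c}{h^2\log h}\le\sigma(H)\le\frac2h.$$

*In particular, a class of graphs has positive surplus if and only if it excludes a minor.*

Proposition 2 supplies connections between many pairs of terminals. We show that, for explanations, these connections seldom intersect (Section 4.1). When a minor is excluded, connections that seldom intersect can be split into small groups (Section 4.2). Small groups contain too few pairs of terminals to account for the overlap (Section 4.3).

### 4.1 Crossing implies overlap

Fix a linear order on $V$. If an explanation $T$ contains $a$, let $\gamma_a(T)$ be the lexicographically first trace of $T$ that ends at $a$. We call it the *chain* of $T$ to $a$.

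PROPOSITION 3. *Let $Z,W\subseteq V$, and suppose that for every $v$ the explanations containing $v$ and avoiding $Z$ have mass at most $\Lambda$. Let $\mathcal T_K$ be the set of explanations that avoid $Z$ and contain at most $K$ vertices of $W$. For distinct $a,b\in W$, let $\mathcal X_{ab}$ be the set of pairs $(T,T')\in\mathcal T_K\times\mathcal T_K$ such that*

- *$T$ contains $a$ but not $b$, and $T'$ contains $b$ but not $a$; and*
- *the chains $\gamma_a(T)$ and $\gamma_b(T')$ share a vertex.*

*Then*

$$\sum_{(T,T')\in\mathcal X_{ab}}m(T)\,m(T')\le2\Lambda\sum_{R\in\mathcal T_{2K}:\ a,b\in V(R)}m(R).$$

PROOF. Let $\pi\in T$ be a trace that ends at $v$, and let $u$ be a parent of $v$. The *branch* $T[\pi,u]$ is the set of sequences $\xi$ that begin with $u$ and satisfy $\pi\xi\in T$.

The mass of $T$ is a product of two factors. One depends only on the part of $T$ outside this branch. The other is $1-f_e(u,v)$ if the branch is empty. If the branch is not empty, it is $f_e(u,v)$ times the probability of the branch as an explanation of $u$. This second factor does not depend on $\pi$. Therefore, exchanging two branches that belong to the same edge $(u,v)$, one from each of two explanations, preserves the product of their masses. Since $G$ is acyclic, the exchange does not change the traces that end at $v$.

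*The exchange.* Take $(T,T')\in\mathcal X_{ab}$. By acyclicity, the common vertices of the two chains occur in the same order on both. Let $v$ be the last one. Both explanations contain $v$, so $v\ne a,b$. Thus $\gamma_a(T)$ and $\gamma_b(T')$ continue from $v$ to parents $u$ and $u'$, respectively, and $u\ne u'$.

Let $n$ and $n'$ be the numbers of traces that end at $v$ in $T$ and in $T'$. We show that the pairs with $n\ge n'$ contribute at most half of the claimed bound. The other pairs are handled by exchanging the roles of $(T,a)$ and $(T',b)$.

Let $\pi'$ be the prefix of $\gamma_b(T')$ that ends at $v$. For each of the $n$ traces $\pi\in T$ that end at $v$, exchange $T[\pi,u']$ with $T'[\pi',u']$. Call the resulting pair $(R,R')$, and charge it

$$\frac{m(T)m(T')}{n}=\frac{m(R)m(R')}{n}.$$

Both $V(R)$ and $V(R')$ lie in $V(T)\cup V(T')$. Hence $R\in\mathcal T_{2K}$, and $R'$ avoids $Z$. Also, $R'$ contains $v$.

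*Recovering the exchange.* The chain $\gamma_a(T)$ survives in $R$, because it leaves $v$ through $u\ne u'$. The new branch adds no trace ending at $a$, because $T'$ does not contain $a$. Therefore $\gamma_a(R)=\gamma_a(T)$.

Every trace of $R$ that ends at $b$ uses the new branch, because $T$ does not contain $b$. The first of these traces consists of $\pi$ followed by the part of $\gamma_b(T')$ after $v$. This is $\gamma_b(R)$.

So $R$ contains both $a$ and $b$, and $v$ is the last common vertex of its chains to $a$ and $b$. It follows that $R$ alone determines $v$, $u'$ and $\pi$. The pair $(R,R')$ also determines $n$ and $n'$. To undo the exchange, it remains only to specify $\pi'$, for which there are at most $n'$ choices.

The total charge to $(R,R')$ is thus at most $\frac{n'}{n}m(R)m(R')\le m(R)m(R')$. For fixed $R$, every charged $R'$ avoids $Z$ and contains the vertex $v$ determined by $R$. These $R'$ have total mass at most $\Lambda$. Summing over $R$ completes the proof. □

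### 4.2 Splitting connected subgraphs

The *intersection graph* of a list of subgraphs joins two entries when they share a vertex. The following is a bounded-degree form of the separator theorems for such graphs [12, 13]. The appendix derives it from the ordinary separator theorem of [16].

PROPOSITION 4. *For each integer $\Delta\ge1$ there is a constant $C_\Delta$ with the following property. Let $h=h(H)\ge2$, and take $n$ connected subgraphs of $H$ whose intersection graph has maximum degree at most $\Delta$. One can discard at most $n/4$ of them so that every component of the remaining intersection graph has at most $C_\Delta h^2\log h$ members.*

### 4.3 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, consider a run with ratio at most $1-\frac1e+\varepsilon$, where $0<\varepsilon\le10^{-4}$. It suffices to show that $\varepsilon=\Omega(1/(h^2\log h))$.

Apply Proposition 2 to the explanations. If $T$ has ends $(a,b)$, let its *connector* be $\gamma_a(T)\cup\gamma_b(T)$. The two chains start at the same alert, so the connector is a connected subgraph of $H$ containing $a$ and $b$.

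**Few connectors intersect.** We bound the sum of $\nu(T)\nu(T')$ over ordered pairs whose connectors intersect. Pairs in which $T$ and $T'$ contain a common terminal contribute at most $9|W|\le18k$, by property (a).

Every other pair belongs to some $\mathcal X_{ab}$, with $K=150$ and $\Lambda=3$. By Proposition 3, these pairs contribute at most

$$6\sum_{a\in W}\ \sum_{R\in\mathcal T_{300}:\ a\in V(R)}300\,m(R)\le6\cdot2k\cdot300\cdot3=10800k.$$

By property (c), the connectors of two independent samples drawn in proportion to $\nu$ therefore intersect with probability at most $11000k/(k/5)^2=275000/k$.

**Sampling.** Draw $8k$ independent samples. Each has expected degree at most $2.2\cdot10^6$ in the intersection graph of their connectors. Put $\Delta=16\cdot2.2\cdot10^6$. By Markov's inequality, the expected number of samples of degree above $\Delta$ is at most $k/2$. With probability at least $3/4$, there are at most $2k$ of them.

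When this happens, discard them and apply Proposition 4. At least $4k$ samples remain, and their intersection graph has components of size at most $r=C_\Delta h^2\log h$.

Regard each remaining sample as an edge joining its ends. This gives a multigraph on $W$. Edges with a common end have intersecting connectors, so each component has at most $r$ edges. A spanning forest has fewer than $2k$ edges. Hence, with probability at least $3/4$, there are disjoint sets $I,J$ of sample indices, with $|J|=2k$, such that

- the samples in $I$ form a forest whose trees have at most $r+1$ vertices; and
- each sample in $J$ has both ends in one tree of this forest.

**Counting.** Fix $I$ and $J$, and condition on the samples in $I$. If they form such a forest, at most $|W|r\le2kr$ ordered pairs of distinct terminals lie in a common tree. By properties (c) and (d), each sample in $J$ independently has such a pair of ends with probability at most

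$$\frac{2kr\cdot540\varepsilon}{k/5}=5400\,\varepsilon r.$$

There are at most $3^{8k}$ choices of $(I,J)$. Therefore

$$\tfrac34\le3^{8k}(5400\,\varepsilon r)^{2k}=(81\cdot5400\,\varepsilon r)^{2k}.$$

This forces $81\cdot5400\,\varepsilon r>\frac12$. Since $\Delta$ is an absolute constant, $\varepsilon=\Omega(1/(h^2\log h))$. □

## 5. BOUNDED TREEWIDTH

For treewidth, and for the parameters of the dependency rules, we obtain the exact order of the surplus.

### 5.1 Tree decompositions

THEOREM 3. *Let $\omega\ge1$. Every greedy run on a connected coverage function over a graph of treewidth at most $\omega$ has ratio at least $1-\frac1e+10^{-6}/(\omega+1)$. Consequently, the class of graphs of treewidth at most $\omega$ has surplus $\Theta(1/\omega)$.*

PROOF. Suppose that a run has ratio at most $1-\frac1e+\varepsilon$ with $\varepsilon=10^{-6}/(\omega+1)$. Apply Proposition 2, and put $r=60(\omega+1)$.

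Root a tree decomposition of width at most $\omega$. Repeatedly choose a lowest node whose subtree has more than $r$ remaining terminals in its bags. Add its bag to a set $X$, and remove all vertices in the bags of its subtree. Each round removes more than $r$ terminals, so

$$|X|\le(\omega+1)|W|/r\le k/30.$$

By the choice of the nodes, every component of $H-X$ contains at most $r$ terminals.

The objects that meet $X$ have $\nu$-mass at most $3|X|\le k/10$. Every other object is connected in $H-X$, so its ends lie in one component. There are at most $2kr$ such ordered pairs. Hence

$$\frac k5\le\frac k{10}+2kr\cdot540\varepsilon=0.1648k,$$

a contradiction. The matching upper bound follows from Theorem 1, since $K_{\omega,\omega}$ has treewidth $\omega$. □

### 5.2 Metrics and lags

In the model of [20], each metric raises at most one alert at each integer time. A dependency rule from metric $p$ to a different metric $q$ has a lag $l$ and a probability. It joins each alert on $p$ to all alerts on $q$ in the next $l$ time units, with that probability.

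COROLLARY 1. *Over alert graphs generated from $M\ge2$ metrics by rules with lags at most $L\ge1$, with arbitrary nonnegative weights, observation periods and budgets, the worst-case greedy ratio is $1-\frac1e+\Theta(1/(ML))$.*

PROOF. The sets of alerts in $L+1$ consecutive time units form a path decomposition of width less than $M(L+1)$. Theorem 3 gives the guarantee.

For the example, let $l=\lceil L/2\rceil$ and $k=\lfloor M/2\rfloor\,l$. Let $\lfloor M/2\rfloor$ metrics raise alerts at times $1,\dots,l$, and let as many other metrics raise alerts at times $l+1,\dots,2l$. Add a rule with lag $L$ and probability $1/k$ from each metric of the first kind to each of the second. Since $2l-1\le L$, this generates the $K_{k,k}$ instance of Theorem 1, with $k\ge ML/6$. □

## 6. CASCADE MODELS

Two standard models [10] score a set $S$ by the expected weight reachable from it along randomly chosen *live* edges. Under *independent cascades* (IC), each edge is live independently with its probability. Under *linear thresholds* (LT), the incoming probabilities of each vertex sum to at most 1, and each vertex independently keeps at most one incoming edge with these probabilities.

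Both objectives are connected coverage functions: the objects are the sets of vertices that reach a given vertex along live edges. Theorem 3 therefore applies to them. The analogue of Theorem 2 is false. We define the surplus for each model as in Definition 1, still on acyclic graphs with nonnegative vertex weights.

THEOREM 4. *Under each of IC and LT, planar graphs of maximum degree three have surplus zero. Under each model, a class of graphs has positive surplus if and only if it has bounded treewidth.*

**Percolation facts.** Consider the lattice of points $(i,n)$ with $n\ge0$ and $i+n$ even. Direct edges from $(i\pm1,n+1)$ to $(i,n)$, and let each be live independently with probability $p$. Let $\Xi$ be the set of vertices in row 0 that can be reached from arbitrarily high rows. Let $\theta(p)$ be the probability that a given vertex of row 0 lies in $\Xi$. For IC we use three known facts about oriented percolation.

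(P1) There is $p_c<1$ such that $\theta(p)>0$ for $p>p_c$, and $\theta(p)\to0$ as $p\downarrow p_c$ [2, 9].

(P2) The fraction of an interval of row 0 that lies in $\Xi$ tends to $\theta(p)$ in probability as the interval grows. This is the ergodic theorem for horizontal shifts.

(P3) Let $p>p_c$, and let $J$ be a finite subset of row 0. As $n\to\infty$ through even values, the set of positions in row $n$ that reach $J$ converges in finite-dimensional distributions. The limit is empty with probability $\Pr[J\cap\Xi=\emptyset]$, and otherwise has the unconditional law of $\Xi$. This is the complete convergence theorem [6].

PROOF OF THEOREM 4. Fix $k\ge2$. Put $\alpha=(k+1)/k^2$ and $\lambda=(1-\alpha)^k$, and let $\zeta>0$ be small.

Use rows $0,\dots,n_1$ of the lattice, with $n_1$ even. Disjoint intervals $J_1,\dots,J_k$ of row 0 feed sinks $x_1,\dots,x_k$ through edges of probability 1. Sources $s_1,\dots,s_k$ feed disjoint intervals $I_1,\dots,I_k$ of row $n_1$. Sinks have weight 1, and all other vertices have weight 0. Delete the lattice vertices that have no directed path to a sink. The resulting graph is finite, acyclic and planar.

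We choose the parameters so that two properties hold.

(i) Each lattice vertex has gain less than $\lambda$, or has directed paths to only one sink.

(ii) For each set $S$ of sources, each sink is reached with probability within $\zeta$ of $\sum_{s_j\in S}\alpha(1-\alpha)^{j-1}$ under LT, and within $\zeta$ of $1-(1-\alpha)^{|S|}$ under IC.

*Linear thresholds.* Give lattice edges probability $1/2$ and source edges probability 1. Let each $J_i$ be a single vertex. Traced backward from $J_i$, the live edges form a simple random walk. A vertex in row $n\ge1$ therefore has gain at most $k/\sqrt n$. Choose $n_0>(k/\lambda)^2$, and place the $J_i$ more than $2n_0$ apart. This gives (i).

Choose disjoint real intervals whose standard Gaussian measures are $\alpha(1-\alpha)^{j-1}$, for $j=1,\dots,k$. Scale them by $\sqrt{n_1}$ to obtain the $I_j$. The central limit theorem gives (ii) for large $n_1$.

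*Independent cascades.* By (P1), choose the lattice probability $p$ so that $0<\theta=\theta(p)<\lambda/k$. By the symmetry of the lattice, the probability that a vertex starts a live path of length $n$ decreases to $\theta$. Choose $n_0$ so that this probability is below $\lambda/k$ at $n=n_0$. Then vertices in rows $n\ge n_0$ have gain less than $\lambda$.

By (P2), take each $J_i$ long enough to meet $\Xi$ with probability at least $1-\zeta/3$. Place these intervals more than $2n_0$ apart. This gives (i).

Let each $I_j$ have $N$ vertices, at horizontal positions that do not depend on $n_1$. Give source edges probability $q=-\ln(1-\alpha)/(\theta N)$. Suppose that $Y$ vertices of the intervals fed by $S$ reach $J_i$. Then $S$ fails to reach $x_i$ with conditional probability $(1-q)^Y$.

If these vertices are drawn from the law of $\Xi$, then (P2) shows that $(1-q)^Y\to(1-\alpha)^{|S|}$ in probability as $N\to\infty$. Choose $N$ so that the error in expectation is below $\zeta/3$ for every $S$. Then use (P3) to choose $n_1$ so that the remaining error is below $\zeta/3$. This gives (ii).

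*The greedy run.* Suppose that the first $t<k$ selections are sources, and under LT that they are $s_1,\dots,s_t$. Up to errors $O(k\zeta)$, the best remaining source has marginal gain

$$k\alpha(1-\alpha)^t=(1+1/k)(1-\alpha)^t.$$

Under LT this source is $s_{t+1}$, if $\zeta$ is small. A sink, or a vertex with paths to only one sink, has marginal gain at most $(1-\alpha)^t+\zeta$. Every other lattice vertex has marginal gain below $\lambda\le(1-\alpha)^t$.

For small $\zeta$, the run therefore selects the $k$ sources. The sinks have gain $k$, so the ratio is at most $1-(1-\alpha)^k+\zeta$. This tends to $1-\frac1e$ as $k\to\infty$ and $\zeta\to0$.

*Degree three.* Give each lattice vertex of degree four a new child that takes over its outgoing edges. Replace the edges leaving each source by a binary out-tree, and those entering each sink by a binary in-tree. Original edges keep their probabilities, new edges have probability 1, and new vertices have weight 0. Under LT the sinks have only one parent and need no replacement. These operations preserve planarity.

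Each new vertex has marginal gain at most that of the vertex it came from, so the same run remains greedy. This stays true when edges are subdivided, with the original probability on the last segment and probability 1 on the others.

Every graph of sufficiently large treewidth contains any fixed planar graph as a minor [18]. When that planar graph has maximum degree three, it is contained as a subdivision. A class of unbounded treewidth therefore has surplus zero. Theorem 3 gives the converse. □

The proof of Proposition 3 shows where the models differ. Under IC, different traces share the coin of an edge, so a branch cannot be exchanged independently of the rest. Under LT, a vertex cannot keep two parents, so two crossing chains cannot be merged into one object.

## 7. RELATED WORK

**Critical alert mining.** The problem, the gain and the $1-\frac1e$ guarantee are due to Zong et al. [20]. Their analysis uses submodularity alone [15]. We are not aware of an earlier improvement of the greedy guarantee for this gain on planar or minor-free graphs.

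**Greedy selection beyond $1-\frac1e$.** The closest results concern other restrictions. Khanna and Lucier [11] prove a constant improvement for IC on undirected networks, where influence is symmetric. Schoenebeck, Tao and Yu [19] show that no constant improvement holds for LT on undirected networks; we borrow the word "surplus" from them. Badanidiyuru, Kleinberg and Lee [1] improve the greedy ratio for coverage by sets of bounded size and by halfplanes. Our results allow directed influence and arbitrary probabilities, and characterize the graph classes on which an improvement holds.

**Algorithms on structured graphs.** Other algorithms give much stronger guarantees in special cases. Influence maximization has an exact algorithm on out-arborescences [14] and approximation schemes on other trees [3, 14]. Local search gives approximation schemes for coverage problems with planar exchange graphs [5]. Požar [17] implements exact greedy selection for IC in linear time for fixed treewidth and budget, and quotes the ratio $1-\frac1e$. Theorem 3 improves that guarantee, since its proof does not use acyclicity.

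**Proof techniques.** Unfolding a recursion into a tree is standard in the study of message passing. The exchange in Proposition 3 is inspired by the Lindström–Gessel–Viennot method of swapping the tails of crossing paths. Here the exchange moves both chains into one explanation, and the other explanation is paid for by the greedy bound on marginal gains. Biswal, Lee and Rao [4] relate intersections of flows to excluded minors. Lee [13] and Korhonen and Lokshtanov [12] prove separator theorems that cover intersection graphs of connected subgraphs. Our sampling step is close in spirit to the result of Erde, Kang and Krivelevich [7] that sparse random subgraphs of graphs with large minimum degree have large clique minors.

## 8. CONCLUSION

The greedy guarantee for critical alert mining can be improved by a constant on exactly those graph classes that exclude a minor. For weighted IC and LT influence, the corresponding condition is bounded treewidth. For the alert gain, the worst-case improvement has order $1/\omega$ at treewidth $\omega$, and order $1/(ML)$ with $M$ metrics and lags at most $L$.

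Two quantitative questions remain open. Our bounds for clique minors of size $h$ leave a gap between $1/(h^2\log h)$ and $1/h$. We also do not know the exact ratio on planar alert graphs, for which the constant from our proof is far too small to be of numerical use.

## Appendix: Proofs

**Proof of Proposition 4.** We use the following theorem of Plotkin, Rao and Smith [16]. A graph with $s\ge2$ vertices and no $K_{h+1}$ minor has a set of $O(h\sqrt{s\log s})$ vertices whose removal leaves components with at most $2s/3$ vertices each. The implied constant is absolute.

(1) We first partition the vertices of the given subgraphs into connected *cells*. Properly color the intersection graph with colors $1,\dots,\Delta+1$, and process the subgraphs in order of color.

If no vertex of the current subgraph $R$ has been assigned, its vertices form a new cell, and $R$ is the *founder* of that cell. Otherwise, each component of the unassigned part of $R$ is adjacent in $R$ to an assigned vertex of $R$. Add the component to the cell of one such vertex. There are at most $n$ cells, and each is connected.

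(2) A subgraph of color $i$ that contributes vertices to a cell is within distance $i-1$ of its founder in the intersection graph. Indeed, unless it is the founder, it intersects a subgraph of smaller color that contributed to the same cell, and induction applies. Every subgraph that meets the cell is thus within distance $\Delta+1$ of the founder. Hence each cell meets at most $D=(\Delta+1)^{\Delta+1}$ subgraphs.

(3) Delete the vertices outside the cells, and contract each cell. This gives a minor $H'$ of $H$ with at most $n$ vertices. Apply the separator theorem repeatedly to every component with more than $r_0\ge3$ vertices.

Charge each separator equally to the vertices of the component that it splits. A vertex in a component of size $s$ receives charge $O(h\sqrt{(\log s)/s})$. The sizes at which a given vertex is charged exceed $r_0$, and each is at most $2/3$ of the previous one. Its total charge is therefore $O(h\sqrt{(\log r_0)/r_0})$.

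Choose $r_0=C'_\Delta h^2\log h$, with $C'_\Delta$ large enough that this total is at most $1/(4D)$. Then at most $n/(4D)$ cells are removed.

(4) Discard the subgraphs that meet a removed cell. There are at most $n/4$ of them. Each remaining subgraph is connected, so it lies in the cells of a single component of what remains of $H'$. Intersecting subgraphs lie in the same component. Each such component has at most $r_0$ cells, and hence meets at most $Dr_0$ subgraphs. Taking $C_\Delta=DC'_\Delta$ proves the proposition. □
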